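# Maximum likelihood without regularization on reproducing kernel exponential manifolds

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

The aim of this paper is to find out when plain maximum likelihood works on an infinite dimensional reproducing kernel exponential manifold. These manifolds were introduced by Fukumizu [8], who gave two reasons to expect failure: the covariance operator has no bounded inverse, and for a characteristic kernel the likelihood equation has no solution. Estimators for such families are accordingly regularized, by a sieve [2, 8] or by a penalty [5, 9, 14]. The first reason, however, does not exclude a solution at the empirical means that actually occur, and the second does not apply to every kernel. Is infinite dimensionality an obstacle in itself?

It is not. Call a kernel on a smooth bounded domain of $\mathbb R^d$, $d\ge2$, *elliptic* if it solves an elliptic differential equation. Examples with an infinite dimensional reproducing kernel Hilbert space (RKHS) are $1+J_0(|x-y|)$ in the plane and $1+\sin|x-y|/|x-y|$ in space. For every elliptic kernel, the maximum likelihood estimator (MLE) is shown to exist in the closure of the family, except with exponentially small probability. It is a smooth positive density, it solves the likelihood equation exactly, and it converges at the rate $n^{-1/d}$ in both Kullback-Leibler divergences. For the two examples and their relatives, this rate is exact, and it is minimax over bounded log densities. The log likelihood ratio then has order $n^{(d-1)/d}$, which is the number of observations within one mean spacing of the boundary.

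Two converses are proved. A radial kernel is either elliptic or has unbounded likelihood for every sample. The same alternative holds for all shift-invariant kernels when the likelihood is also maximized over large bandwidths.

Unregularized nonparametric MLEs are known for log-concave densities [7, 11], mixtures [13] and band-limited densities [1]. In none of these models is the log density free to move in an infinite dimensional linear space. Kernels solving differential equations have been used as Gaussian process priors [10], but to our knowledge their exponential families have not been studied.

## 1.2 Exponential family associated with an elliptic kernel

### 1.2.1 Likelihood on a reproducing kernel exponential manifold

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with $C^\infty$ boundary. Let $\mu$ be a probability on $\Omega$ whose Lebesgue density is bounded above and away from zero. Integrals with no measure indicated are Lebesgue integrals, and $|A|$ is the volume of $A$. The letters $c,C$ denote positive constants which may change from line to line.

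Let $k$ be a bounded continuous positive definite kernel on $\Omega$ whose RKHS $\mathscr H_k$ contains the constants. The closure of $\mathscr H_k$ in the supremum norm is denoted by $\overline{\mathscr H}_k$. By [8], the connected component of the manifold $\mathscr M_\mu(k)$ through the density $1$ is

$$\mathscr S=\mathscr S(k)=\{f_u=e^{u-\Psi(u)}\mid u\in\mathscr H_k\},\qquad \Psi(u)=\log\int e^u\,d\mu .$$

Let $\overline{\mathscr S}$ be the set of positive continuous probability densities which are locally uniform limits of elements of $\mathscr S$. An *MLE* is a maximizer of the likelihood on $\overline{\mathscr S}$.

Write $Pu=\int u\,dP$, and let $P_n$ be the empirical measure of $X_1,\dots,X_n$. The likelihood equation of [8] is $m_f=\widehat m^{(n)}$, the equality of the mean elements of $f\mu$ and $P_n$. It says that $\int vf\,d\mu=P_nv$ for all $v\in\mathscr H_k$. For $f_*\in\mathscr S$, put

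$$\Lambda_n=\sup_{f\in\mathscr S}\sum_{i=1}^n\log\frac{f(X_i)}{f_*(X_i)} .$$

The squared Hellinger distance $\mathrm H^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu$ is at most $\mathrm{KL}(f\|g)$.

The following proposition is the analogue of the generalized MLE of Csiszár and Matúš [6].

**Proposition 1** *Let $X_1,\dots,X_n$ be any points for which $\Lambda_n<\infty$. Then all likelihood maximizing sequences in $\mathscr S$ converge in $L^1(\mu)$ to one probability density $\widehat f$, and*

$$m_{\widehat f}=\widehat m^{(n)},\qquad \Lambda_n=n\,\mathrm{KL}(\widehat f\|f_*). \tag{1.1}$$

*Proof* Let $(f_j)$ be a maximizing sequence, and put $u_j=\log(f_j/f_*)$. The normalization of $\sqrt{f_if_j}$ belongs to $\mathscr S$, so that

$$\tfrac12(P_nu_i+P_nu_j)-\log\int\sqrt{f_if_j}\,d\mu\le\Lambda_n/n .$$

Hence $\mathrm H(f_i,f_j)\to0$, and $f_j$ converges in $L^1(\mu)$. Interlacing two sequences shows that the limit $\widehat f$ is unique.

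For $v\in\mathscr H_k$ and $t\in\mathbb R$, comparison with the normalization of $e^{tv}f_j$ gives in the limit $tP_nv\le\log\int e^{tv}\widehat f\,d\mu$. Differentiation at $t=0$ yields the likelihood equation. In particular $P_nu_j=\int u_j\widehat f\,d\mu\le\mathrm{KL}(\widehat f\|f_*)$, and so $\Lambda_n/n\le \mathrm{KL}(\widehat f\|f_*)$.

For $0<s<1$, comparison with the normalization of $f_j^{1-s}f_*^s$ gives in the limit

$$\frac{\Lambda_n}n\ge-\frac1s\log\int\widehat f^{\,1-s}f_*^s\,d\mu\ge\int_{\widehat f>0}\frac{1-(f_*/\widehat f)^s}{s}\,\widehat f\,d\mu .$$

As $s\downarrow0$, the last integral tends to $\mathrm{KL}(\widehat f\|f_*)$ by monotone convergence. □

### 1.2.2 Elliptic kernels

An *elliptic operator* means here an operator $L=\sum_{|\alpha|\le q}a_\alpha(x)\partial^\alpha$ of even order $q\ge2$, with real coefficients in $C^\infty(\overline\Omega)$, such that

$$a(x,\xi):=\sum_{|\alpha|=q}a_\alpha(x)\xi^\alpha\ge c|\xi|^q .$$

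A family of such operators is called *uniform* if $q$, $c$ and the bounds on each derivative of the coefficients are common to the family. A *solution* is a real function $u$ with $Lu=0$ in $\Omega$. Solutions are smooth in $\Omega$, and no boundary condition is imposed.

**Definition 1** *The kernel $k$ is called* elliptic *if there is an elliptic operator $L$ such that $Lk(\cdot,y)=0$ for all $y\in\Omega$.*

Locally uniform limits of solutions are solutions, so every $u\in\mathscr H_k$ is then a solution.

The first examples are shift-invariant. Let

$$k(x,y)=\int e^{\mathrm i\xi\cdot(x-y)}\,d\nu(\xi), \tag{1.2}$$

where $\nu$ is a finite symmetric measure with an atom at the origin, which supplies the constants. The support $S$ of $\nu$ is called the *spectrum*. For a signed measure $\tau$ on $\overline\Omega$ with Fourier transform $\tilde\tau$, we have $\iint k\,d\tau\,d\tau=\int|\tilde\tau|^2d\nu$. Thus $\tau$ annihilates $\mathscr H_k$ if and only if $\tilde\tau=0$ on $S$. By the Hahn-Banach theorem, $\overline{\mathscr H}_k$ is the closed span of the functions $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$ with $\xi\in S$.

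Let $\beta(x)=\int e^{\mathrm i\omega\cdot x}d\omega$, where $d\omega$ is the uniform probability on the unit sphere. A *Bessel kernel* is a kernel

$$k(x,y)=c_0+\sum_{l=1}^mc_l\,\beta(\lambda_l(x-y))\qquad(m\ge1,\ c_l>0,\ \lambda_l>0).$$

It is elliptic with $L=\Delta\prod_l(\Delta+\lambda_l^2)$, and its RKHS is infinite dimensional because $S$ is infinite. The two kernels in Section 1.1 are of this form.

A *harmonic kernel* is a kernel $\sum_lc_lH_l(x)H_l(y)$, where $(H_l)$ is a basis of the harmonic polynomials, $c_l>0$, and $\sum_lc_l\|H_l\|_\infty^2<\infty$. Its densities are Boltzmann distributions in electrostatic potentials generated outside $\Omega$.

One case can be solved explicitly. Take the unit disc of $\mathbb C$ with uniform $\mu$, the kernel $1+\sum_{l\ge1}l^{-2}\mathrm{Re}\,(z\bar w)^l$, and a single observation $a$. The density

$$\widehat f(z)=(1-|a|^2)^2/|1-\bar az|^4$$

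belongs to $\mathscr S$. It is the Jacobian of the Möbius involution exchanging $0$ and $a$, so the mean value property gives $\int v\widehat f\,d\mu=v(a)$ for bounded harmonic $v$. This classical identity is the likelihood equation.

### 1.2.3 Estimates for solutions

Put $\rho(s)=e^s-1-s$. If $f$ and $f_*$ are positive densities and $P=f_*\mu$, then $\mathrm{KL}(f_*\|f)=P\rho(\log(f/f_*))$.

The convex conjugate of $\rho$ is $(1+y)\log(1+y)-y$ for $y\ge-1$, which is at most $y\log(1+y)$ and at most $y^2$. Hence, for $\kappa>0$, $z\ge0$ and $s\in\mathbb R$,

$$zs\le\kappa\rho(s)+z\log(1+z/\kappa),\qquad\quad z|s|\le\kappa\rho(s)+z^2/\kappa\quad\text{if }z\le\kappa. \tag{1.3}$$

In particular, $s^+\le\kappa\rho(s)+1/\kappa$ and $|s|\le\rho(s)+1$.

Let $\delta(x)$ be the distance from $x\in\Omega$ to $\partial\Omega$. Then $|\{\delta<t\}|\le Ct$, and there is $r_*\in(0,1]$ such that $\delta$ is smooth with bounded derivatives and $|\nabla\delta|=1$ on $\{\delta<3r_*\}$.

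Fix a Whitney partition of $\Omega$ ([15], Chapter VI). It consists of dyadic cubes $Q$ of side $s_Q$ with $\sqrt d\,s_Q\le\delta\le5\sqrt d\,s_Q$ on $Q$. The concentric cubes $Q'=\frac{17}{16}Q$ and $Q^*=\frac98Q$ lie in $\Omega$ and have bounded overlap. At most $Cs^{1-d}$ cubes have side $s$.

For solutions, the interior elliptic estimate bounds any Sobolev norm on a smaller cube by any Sobolev norm, possibly of negative order, on a larger one ([16], Chapter 5, Section 11). After rescaling to the unit cube and using $L^1\subset H^{-d}$, it gives

$$s_Q^{|\alpha|}\sup_{Q'}|\partial^\alpha u|\le\frac C{|Q|}\int_{Q^*}|u|\qquad(|\alpha|\le d). \tag{1.4}$$

Operators of higher order have no maximum principle. For $L=\Delta^2$, the solutions $-t|x-a|^2$ show that the likelihood of one observation can be unbounded. The next lemma replaces the maximum principle. It prevents a log density from being very negative only on a thin layer which the sample misses.

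**Lemma 1** *Let $u$ be a solution with $\int_\Omega e^u<\infty$. Then $u$ is integrable. If $0<t\le r\le r_*$ and $A\subset\{\delta<t\}$ is measurable, then*

$$\int_Au^-\le C\,\frac tr\int_\Omega\rho(u)+C\,\frac rt\,|A^r|, \tag{1.5}$$

*where $A^r=\{x\in\Omega\mid\mathrm{dist}(x,A)<r\}$. One constant $C$ serves for a uniform family of operators.*

*Proof* Put $\kappa=t/r$. Choose a smooth $\chi$ with $0\le\chi\le1$, $\chi=1$ on $A$, $\chi=0$ on $\Omega\setminus A^r$, and $|\partial^\alpha\chi|\le Cr^{-|\alpha|}$ for $|\alpha|\le q$. For $0<\eta<t$, let $\Phi$ be the $q$-fold primitive of $1_{(\eta,t)}$ which vanishes on $(-\infty,\eta]$. Then $|\Phi^{(j)}|\le Ctr^{q-1-j}$ on $[0,2r]$ for $j<q$.

The function $\phi=\chi\,\Phi(\delta)$ has compact support in $\Omega$ and bounded weak derivatives up to order $q$. For the formal adjoint $L^*$, Leibniz's rule gives

$$L^*\phi=\chi\,a(x,\nabla\delta)\,1_{\{\eta<\delta<t\}}+e .$$

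Here $e$ is a sum of bounded multiples of $\partial^\alpha\chi\cdot\Phi^{(j)}(\delta)$ with $j<q$ and $|\alpha|+j\le q$. Since $\delta<2r$ on $A^r$ and $r\le1$, we have $|e|\le C\kappa$. From $\int uL^*\phi=0$ and $c\le a(x,\nabla\delta)\le C$, it follows that

$$\int_{A\cap\{\delta>\eta\}}u^-\le C\int_{A^r\cap\{\delta>\eta\}}(u^++\kappa|u|). \tag{1.6}$$

First take $A=\{\delta<t\}$ and $r=r_*$, with $t$ so small that $C\kappa\le1/2$. The integral of $u^-$ over $\{\eta<\delta<t\}$ on the right is absorbed in the left hand side. What remains is bounded independently of $\eta$, because $u^+$ is integrable and $\{\delta\ge t\}$ is compact. Hence $u$ is integrable.

In the general case, let $\eta\to0$ in Eq. (1.6) and use $u^++\kappa|u|\le2\kappa\rho(u)+2/\kappa$. □

## 1.3 Maximum likelihood estimation with an elliptic kernel

### 1.3.1 A uniform bound for the empirical mean

The analysis in [8] rests on the $\sqrt n$-consistency of $\widehat m^{(n)}$, which controls $P_n-P$ on balls of $\mathscr H_k$. The following theorem controls it on the whole space.

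**Theorem 1** *Let $L$ be elliptic, and let $X_1,\dots,X_n$ be i.i.d. from a probability $P$ on $\Omega$ with Lebesgue density between $1/b$ and $b$. There are an event $G_n$ and a finite random variable $R_n\ge0$ with*

$$\Pr(G_n^c)\le Ce^{-cn},\qquad E[R_n]\le Cn^{-1/d},$$

*such that on $G_n$ every solution $u$ with $Pe^u<\infty$ satisfies*

$$(P_n-P)u\le\tfrac12P\rho(u)+R_n. \tag{1.7}$$

*The constants depend only on $\Omega$, $L$ and $b$. The same $G_n$ and $R_n$ serve for a uniform family of operators.*

*Proof* Put $h=n^{-1/d}$. A number $\varepsilon\in(0,1/32]$ will be fixed in Step 4. Constants depending on it are written $c_\varepsilon,C_\varepsilon$.

Give the Sobolev space $H^d(Q)$ the norm

$$\|v\|_Q^2=|Q|^{-1}\sum_{|\alpha|\le d}s_Q^{2|\alpha|}\int_Q|\partial^\alpha v|^2 .$$

Then $\|1\|_Q=1$, and $\sup_Q|v|\le C\|v\|_Q$ by the Sobolev embedding. Define

$$Y_Q=\frac{P_n(Q)}{|Q|},\qquad Z_Q=\sup_{\|v\|_Q\le1}\frac{|(P_n-P)(v1_Q)|}{|Q|}.$$

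Taking $v=1$ gives $Y_Q\le b+Z_Q$.

The variable $Z_Q$ is the norm of an average of $n$ i.i.d. centered vectors in the dual of $H^d(Q)$. Both their norms and their second moments are at most $M=C/|Q|$. By Bernstein's inequality in a Hilbert space [12], such an average has norm above $\varepsilon$ with probability at most $2\exp\{-n\varepsilon^2/(2M+2M\varepsilon)\}$. Therefore

$$E[Z_Q^2]\le\frac C{n|Q|},\qquad\Pr(Z_Q>\varepsilon)\le2e^{-c_\varepsilon n|Q|}. \tag{1.8}$$

Call $Q$ *small* if $s_Q<h$. A cube which is not small is called *good* if $Z_Q\le\varepsilon$, and *bad* otherwise. Let $U$ be the union of the small and bad cubes. Since $u$ is integrable by Lemma 1,

$$(P_n-P)u\le\sum_{Q\text{ good}}(P_n-P)(u1_Q)+\sum_{Q\subset U}P_n(u1_Q)+b\int_Uu^- . \tag{1.9}$$

*Step 1: good cubes.* By Eqs. (1.4) and (1.3),

$$(P_n-P)(u1_Q)\le CZ_Q\int_{Q^*}|u|\le C\varepsilon\int_{Q^*}\rho(u)+C_\varepsilon|Q|Z_Q^2. \tag{1.10}$$

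*Step 2: observations in $U$.* Fix $Q\subset U$, and put $\gamma=\varepsilon/(1+Y_Q)$. For $X_i\in Q$, the ball $B_i$ with center $X_i$ and radius $\gamma s_Q$ lies in $Q'$. By Eq. (1.4), $u(X_i)$ exceeds the average of $u$ over $B_i$ by at most $C\gamma|Q|^{-1}\int_{Q^*}|u|$. Since $\gamma Y_Q\le\varepsilon$, we obtain

$$P_n(u1_Q)\le\int_{Q^*}wu+C\varepsilon\int_{Q^*}|u|,\qquad w=\frac1n\sum_{X_i\in Q}\frac{1_{B_i}}{|B_i|}.$$

We have $\int w=|Q|Y_Q$ and $w\le CY_Q\gamma^{-d}$. The first inequality of Eq. (1.3), together with $|u|\le\rho(u)+1$, gives

$$P_n(u1_Q)\le C\varepsilon\int_{Q^*}\rho(u)+C_\varepsilon|Q|\{1+Y_Q\log(2+Y_Q)\}. \tag{1.11}$$

For a bad cube the last term is at most $C_\varepsilon|Q|Z_Q^2$, because $Y_Q\le b+Z_Q$ and $Z_Q>\varepsilon$.

*Step 3: the negative part on $U$.* Let $U_0$ be the union of the small cubes. For $j\ge1$, let $U_j$ be the union of the bad cubes with $2^{j-1}h\le s_Q<2^jh$. Then $U_j\subset\{\delta<t_j\}$, where $t_j=5\sqrt d\,2^jh$.

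Put $I=\{j\ge0\mid t_j\le\varepsilon r_*\}$, and let $G_n$ be the event that $U_j$ is empty for all $j\notin I$. For large $n$ we have $0\in I$. The event then concerns only cubes of side at least $c_\varepsilon$, whose number is bounded. Eq. (1.8) gives $\Pr(G_n^c)\le C_\varepsilon e^{-c_\varepsilon n}$, and enlarging the constant covers the remaining $n$.

For $j\in I$, put $r_j=\min\{r_*,2^jt_j/\varepsilon\}$. Then $t_j/r_j=\max\{t_j/r_*,\varepsilon2^{-j}\}$, so that $\sum_{j\in I}t_j/r_j\le4\varepsilon$ and $r_j/t_j\le2^j/\varepsilon$. Applying Lemma 1 to each $U_j$, we obtain on $G_n$

$$\int_Uu^-\le C\varepsilon\int_\Omega\rho(u)+C_\varepsilon\sum_{j\in I}2^j|U_j^{r_j}|. \tag{1.12}$$

*Step 4: summation.* Insert Eqs. (1.10)–(1.12) in Eq. (1.9). The bounded overlap of the cubes $Q^*$ and the inequality $\int_\Omega\rho(u)\le bP\rho(u)$ give $(P_n-P)u\le C\varepsilon P\rho(u)+R_n$, where

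$$R_n=C_\varepsilon\Big[\sum_{s_Q\ge h}|Q|Z_Q^2+\sum_{s_Q<h}|Q|\{1+Y_Q\log(2+Y_Q)\}+\sum_{j\in I}2^j|U_j^{r_j}|\Big].$$

Fix $\varepsilon$ so that $C\varepsilon\le1/2$. This proves Eq. (1.7), and it remains to bound the expectations of the three sums.

Since $d\ge2$, there are at most $Ch^{1-d}$ cubes with $s_Q\ge h$. By Eq. (1.8), the first sum has expectation at most $Ch^{1-d}/n=Ch$.

For the second sum, note that $E[Y_Q]\le b$ and $E[Y_Q^2]/E[Y_Q]\le b+(h/s_Q)^d$. Jensen's inequality, for the law weighted by $Y_Q$, gives

$$E[Y_Q\log(2+Y_Q)]\le b\log\{2+b+(h/s_Q)^d\}.$$

The cubes of side $s$ have total volume at most $Cs$, and summation over dyadic $s<h$ gives $Ch$.

In the third sum, $|U_0^{r_0}|\le C(t_0+r_0)\le C_\varepsilon h$. For $j\ge1$, Eq. (1.8) and $r_j\le C_\varepsilon4^jh$ give

$$E|U_j^{r_j}|\le C(2^jh)^{1-d}\,r_j^d\,e^{-c_\varepsilon2^{jd}}\le C_\varepsilon h\,2^{j(d+1)}e^{-c_\varepsilon2^{jd}} .$$

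Hence $E[R_n]\le C_\varepsilon h$. The operator entered only through the constants in Eqs. (1.4) and (1.5), which proves the assertion on uniform families. □

### 1.3.2 Existence and consistency of the MLE

From now on the sample is drawn from $P=f_*\mu$.

**Theorem 2** *Let $k$ be elliptic and $f_*\in\mathscr S$. On $G_n$, the MLE $\widehat f$ exists and is unique. It satisfies $m_{\widehat f}=\widehat m^{(n)}$, $L\log\widehat f=0$, and*

$$\mathrm{KL}(f_*\|\widehat f)+2\,\mathrm{KL}(\widehat f\|f_*)\le2R_n. \tag{1.13}$$

*In particular, both divergences are $O_p(n^{-1/d})$, and $\Lambda_n=O_p(n^{(d-1)/d})$. The constants depend on $k$ only through $L$, and on $f_*$ only through $\|\log f_*\|_\infty$.*

*Proof* For $f\in\mathscr S$ and $u=\log(f/f_*)$, we have $-Pu=P\rho(u)=\mathrm{KL}(f_*\|f)$. Thus Eq. (1.7) reads

$$\mathrm{KL}(f_*\|f)+2P_n\log(f/f_*)\le2R_n. \tag{1.14}$$

In particular $\Lambda_n\le nR_n$, and Proposition 1 applies.

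Along a maximizing sequence, $P\rho(u_j)$ is bounded by Eq. (1.14), so $(u_j)$ is bounded in $L^1$. By Eq. (1.4) and the Arzelà-Ascoli theorem, a subsequence converges locally uniformly to a solution $\widehat u$. The density of Proposition 1 is therefore $\widehat f=e^{\widehat u}f_*$. It lies in $\overline{\mathscr S}$ and maximizes the likelihood there.

Any other MLE is the limit of a maximizing sequence, and so equals $\widehat f$. Eq. (1.13) follows from Eq. (1.14) by Fatou's lemma and Eq. (1.1). □

If unbounded kernels are admitted, as in [14], no closure is needed. Suppose $L1=0$, and let $\mathscr H$ be the space of all solutions in $L^2(\delta^d dx)$. It is a RKHS by Eq. (1.4).

**Corollary 1** *Let $\mathscr E=\{f_u\mid u\in\mathscr H,\ \Psi(u)<\infty\}$, and let $f_*\in\mathscr E$ have bounded logarithm. On $G_n$, the likelihood has a unique maximizer in $\mathscr E$ itself, and Eq. (1.13) holds for it.*

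*Proof* A solution with $\Psi(u)<\infty$ is integrable by Lemma 1. Eq. (1.4) then shows that $|u|\delta^d$ is bounded, so $u\in\mathscr H$. Thus $\mathscr E$ consists of all densities whose logarithm is a solution.

In Proposition 1, the convergence of maximizing sequences and the inequality $\mathrm{KL}(\widehat f\|f_*)\le\Lambda_n/n$ used only normalized geometric means, so they hold for $\mathscr E$. The proof of Theorem 2 now applies, and its limit $e^{\widehat u}f_*$ belongs to $\mathscr E$. □

For an elliptic kernel, the pseudo-MLE of [8] needs no condition on eigenvalues. Let $V\subset\mathscr H_k$ be any finite dimensional subspace containing the constants, possibly depending on the sample. On $G_n$, Eq. (1.14) shows that the maximizer $\widehat f_V$ over $\{f_u\mid u\in V\}$ exists. Since $\|\log(f_u/f_*)\|_\infty\le2\|u-\log f_*\|_\infty$, it also gives

$$\mathrm{KL}(f_*\|\widehat f_V)\le2R_n+4\inf_{u\in V}\|u-\log f_*\|_\infty .$$

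### 1.3.3 Optimality of the rate

A lower bound requires a sufficiently large RKHS. The following assumption is used in this subsection.

(B) There are $\lambda\ge0$ and an open ball $B\supset\overline\Omega$ such that $\overline{\mathscr H}_k$ contains the restriction of every real solution of $\Delta v+\lambda^2v=0$ on $B$.

Bessel kernels and harmonic kernels satisfy (B). Indeed, the expansion of such a solution in spherical harmonics converges locally uniformly in $B$. Its terms are superpositions of plane waves with $|\xi|=\lambda$ if $\lambda>0$, and harmonic polynomials if $\lambda=0$.

**Lemma 2** *Assume (B). For all small $h>0$ there are $v_1,\dots,v_N\in\mathscr H_k$, with $ch^{1-d}\le N\le Ch^{1-d}$, such that*

$$\sum_j|v_j|\le C,\qquad\int_\Omega|v_j|\le Ch^d,\qquad\int_\Omega\Big(\sum_ja_jv_j\Big)^2\ge ch^d\sum_ja_j^2\quad(a\in\mathbb R^N).$$

*Proof* Sufficiently small uniform perturbations change only the constants, so it is enough to find the functions in $\overline{\mathscr H}_k$.

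Let $\Gamma$ be a real radial fundamental solution of $\Delta+\lambda^2$, and put $\psi=\partial_1^3\Gamma$. The series for Bessel functions give $\psi=\psi_0+O(|x|^{-d})$ near the origin, where $\psi_0$ is the corresponding function for $\lambda=0$. The function $\psi_0$ is nonzero, analytic off the origin, and homogeneous of degree $-d-1$.

Let $D$ be the unbounded component of $\mathbb R^d\setminus\overline\Omega$. The usual duality proof of Runge's theorem shows that $\psi(\cdot-y)\in\overline{\mathscr H}_k$ for $y\in D$. Namely, suppose that a measure $\tau$ on $\overline\Omega$ annihilates the solutions in (B). Then $y\mapsto\int\psi(x-y)\,d\tau(x)$ is analytic on $D$ and vanishes outside $B$, so it vanishes on $D$.

For a large constant $K$, take a maximal $Kh$-separated set $z_1,\dots,z_N$ in the smooth hypersurface $\partial D$. Let $e_j$ be the outer unit normal of $\Omega$ at $z_j$, and put

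$$v_j(x)=h^{d+1}\psi(x-z_j-he_j).$$

For small $h$, the pole has distance $h$ from $\Omega$, and $\Omega$ contains the ball of radius $h$ about $z_j-he_j$. Hence

$$|v_j(x)|\le C(1+|x-z_j|/h)^{-d-1}\quad(x\in\Omega),\qquad\int_\Omega v_j^2\ge ch^d,$$

with constants independent of $K$. The second bound holds because $\psi_0$ vanishes on no ball and the normals range over a compact set.

The pointwise bound gives the first two assertions. It also gives

$$\sum_{i\ne j}\int_\Omega|v_iv_j|\le Ch^d\sum_{i\ne j}(|z_i-z_j|/h)^{-d-1}\le CK^{-d-1}h^d$$

for each $j$. For large $K$ this is at most half of the diagonal term, and the third assertion follows. □

**Theorem 3** *Let $k$ be an elliptic kernel satisfying (B).*

*(i) For every $f_*\in\mathscr S$, we have $\mathrm H^2(\widehat f,f_*)\ge cn^{-1/d}$ with probability tending to one. Thus $\mathrm H^2(\widehat f,f_*)$ and both Kullback-Leibler divergences have exact order $n^{-1/d}$ in probability, and $\Lambda_n$ has exact order $n^{(d-1)/d}$.*

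*(ii) For $M>0$, let $\mathscr S_M=\{f\in\mathscr S\mid\|\log f\|_\infty\le M\}$, and put $\widehat f=1$ when the MLE does not exist. Then, for large $n$,*

$$cn^{-1/d}\le\inf_{\tilde f}\sup_{f_*\in\mathscr S_M}E[\mathrm H^2(\tilde f,f_*)]\le\sup_{f_*\in\mathscr S_M}E[\mathrm H^2(\widehat f,f_*)]\le Cn^{-1/d},$$

*where the infimum is over all estimators.*

*Proof* Use Lemma 2 with $h=n^{-1/d}$, and put $F=\sum_j|v_j|$. Then $N/n$ is of order $h$, and $\int F+\int F^2\le Ch$.

(i). Let $T_j=n(P_n-P)v_j$ and $T=\sum_j|T_j|$. Lemma 2 gives $E[T_j^2]\ge n(ch^d-Ch^{2d})\ge c$ for large $n$, and $E[T_j^4]\le C$. By Hölder's inequality $E|T_j|\ge c$, and so $E[T]\ge cN$.

Replacing $X_i$ by $X_i'$ changes $T$ by at most $F(X_i)+F(X_i')$. The Efron-Stein inequality gives $\mathrm{Var}[T]\le2nPF^2\le CN$. Hence $T\ge cN$ with probability tending to one.

On this event, the function $v=\sum_j\mathrm{sign}(T_j)v_j\in\mathscr H_k$ satisfies $(P_n-P)v\ge ch$ and $|v|\le F$. Write $\mathrm H=\mathrm H(\widehat f,f_*)$. On $G_n$, the likelihood equation yields

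$$ch\le\int v(\widehat f-f_*)\,d\mu\le\|v\|_\infty\mathrm H^2+2(Pv^2)^{1/2}\,\mathrm H\le C\mathrm H^2+C\sqrt h\,\mathrm H .$$

Thus $\mathrm H^2\ge ch$. The remaining claims follow from Theorem 2 and Eq. (1.1).

(ii). The upper bound follows from $E[\mathrm H^2]\le2E[R_n]+2\Pr(G_n^c)$.

For the lower bound we use Fano's method ([17], Chapter 2). The Varshamov-Gilbert lemma gives at least $2^{N/8}$ vectors $a\in\{0,1\}^N$ with mutual Hamming distances at least $N/8$. Put $w_a=\sum_ja_jv_j$ and $g_a=f_{\theta w_a}$. These densities lie in $\mathscr S_M$ if $\theta\in(0,1]$ is small. Their logarithms are uniformly bounded, so for distinct $a,a'$ and large $n$,

$$\mathrm H^2(g_a,g_{a'})\ge c\theta^2\,\mathrm{Var}_\mu[w_a-w_{a'}]\ge c\theta^2(ch-Ch^2)\ge c\theta^2h,$$

$$n\,\mathrm{KL}(g_a\|1)\le Cn\theta^2\int F^2\le C\theta^2N .$$

By Fano's inequality, every test among the $g_a$ has average error probability at least $1-(C\theta^2N+\log2)/\log2^{N/8}$. This exceeds $1/2$ for a small fixed $\theta$ and large $n$. Applying it to the test which selects the $g_a$ nearest to $\tilde f$ proves the lower bound. □

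The densities $g_a$ show that the Hellinger entropy of $\mathscr S_M$ at scale $\eta$ is at least $c\eta^{-2(d-1)}$. The entropy integral therefore diverges even on this bounded part of the model. For $d\ge3$, the general bound for minimum contrast estimators [3] cannot give a rate better than $n^{-1/(2d-2)}$. Optimality of an MLE in such a regime, up to a logarithmic factor, was found for log-concave densities in [11] by a different method.

### 1.3.4 Necessity of ellipticity

This subsection treats the shift-invariant kernels of Eq. (1.2). The radial ones can be classified completely.

**Theorem 4** *Let $\nu$ be rotation invariant and not concentrated at the origin.*

*(i) If the spectrum consists of the origin and finitely many spheres, then $k$ is a Bessel kernel, and Theorems 2 and 3 apply.*

*(ii) Otherwise, the likelihood is unbounded on $\mathscr S$ for every $n$ and every sample.*

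*Proof* Only (ii) needs a proof. Suppose that the likelihood is bounded. By Proposition 1, the measure $\tau=P_n-\widehat f\mu$ annihilates $\mathscr H_k$, so $\tilde\tau$ vanishes on infinitely many spheres about the origin. Note that $\tau\ne0$, since it has atoms.

If the radii have a finite accumulation point, the entire function $t\mapsto\tilde\tau(t\omega)$ vanishes identically for every unit vector $\omega$. This gives $\tau=0$, a contradiction.

Otherwise there is a sequence of radii $\lambda\to\infty$. On these spheres $\tilde P_n$ equals the Fourier transform of $\widehat f\mu$, which tends to zero by the Riemann-Lebesgue lemma. On the other hand, $\beta$ vanishes at infinity, so

$$\int|\tilde P_n(\lambda\omega)|^2d\omega=\frac1{n^2}\sum_{i,l}\beta(\lambda(X_i-X_l))\longrightarrow\frac{\#\{(i,l)\mid X_i=X_l\}}{n^2}\ge\frac1n .$$

This is again a contradiction. □

For a general shift-invariant kernel, put $k_\sigma(x,y)=k(x/\sigma,y/\sigma)$ and

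$$\mathscr T=\bigcup_{\sigma\ge1}\mathscr S(k_\sigma).$$

Maximization over $\mathscr T$ leaves the choice of the bandwidth $\sigma$ to the likelihood as well. A real polynomial is called *elliptic* if its homogeneous part of top degree has no real zero other than the origin.

**Theorem 5** *Let $k$ be given by Eq. (1.2).*

*(i) If an elliptic polynomial vanishes on the spectrum, then every $k_\sigma$ is elliptic. For $f_*\in\mathscr T$, there are $G_n$ and $R_n$ as in Theorem 1 such that Eq. (1.14) holds on $G_n$ for all $f\in\mathscr T$. In particular, the likelihood is then bounded on $\mathscr T$. Any $\tilde f\in\mathscr T$ whose log likelihood is within a constant of the supremum satisfies $\mathrm{KL}(f_*\|\tilde f)=O_p(n^{-1/d})$.*

*(ii) Otherwise, the likelihood is unbounded on $\mathscr T$ for every $n$ and every sample.*

The proof of (ii) obtains polynomials as limits of exponential sums, an idea taken from the interpolation theory of de Boor and Ron [4].

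*Proof* (i). Let $p$ be the polynomial. Replacing it by $p(\xi)^2+p(-\xi)^2$, we may assume that it is even, of degree $q$ say. Its zero set, and hence $S$, is compact. With the appropriate sign, the operator $L_\sigma=\pm\sigma^{-q}p(-\mathrm i\sigma\partial)$ is elliptic, has real coefficients, and annihilates $k_\sigma$. Its principal part does not depend on $\sigma$, and its other coefficients are bounded for $\sigma\ge1$.

If $f_*\in\mathscr S(k_{\sigma_*})$ and $f\in\mathscr S(k_\sigma)$, then $L_\sigma L_{\sigma_*}$ annihilates $\log(f/f_*)$. These products form a uniform family, and Theorem 1 gives Eq. (1.14).

(ii). The top degree parts of the nonzero real polynomials vanishing on $S$ have a common zero $\omega$ on the unit sphere. If not, by compactness there would be finitely many such polynomials $p_l$ whose top degree parts have no common zero there. With $m=\prod_l\deg p_l$, the polynomial $\sum_lp_l^{2m/\deg p_l}$ would be elliptic and vanish on $S$.

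Fix $j\ge1$. On the polynomials of degree at most $j$, consider the functional which evaluates the homogeneous part of degree $j$ at $\omega$. It annihilates every polynomial of this space that vanishes on $S$. It is therefore a finite sum $p\mapsto\sum_lc_lp(\xi_l)$ with $\xi_l\in S$.

Taking $p(\xi)=(\xi\cdot x)^s$ shows that $\sum_lc_l(\xi_l\cdot x)^s$ equals $0$ for $s<j$, and $(\omega\cdot x)^j$ for $s=j$. By Taylor expansion,

$$j!\,(\sigma/\mathrm i)^j\sum_lc_le^{\mathrm i\xi_l\cdot x/\sigma}\longrightarrow(\omega\cdot x)^j\qquad(\sigma\to\infty)$$

uniformly on $\Omega$. The real part of the left hand side belongs to $\overline{\mathscr H}_{k_\sigma}$. Hence every polynomial in $\omega\cdot x$ is a uniform limit of elements of $\mathscr H_{k_\sigma}$ as $\sigma\to\infty$.

Apply this to the multiples of

$$v(x)=-\prod_{i=1}^n\{\omega\cdot(x-X_i)\}^2,$$

which vanishes on the sample and is negative almost everywhere. The map $u\mapsto P_nu-\Psi(u)$ is continuous in the supremum norm, so $\sup_{f\in\mathscr T}P_n\log f\ge-\Psi(tv)$ for every $t>0$. The right hand side tends to infinity with $t$. □

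## 1.4 Concluding Remarks

This paper has shown that an infinite dimensional kernel exponential family can be estimated with neither a sieve nor a penalty. The unbounded inverse of the covariance operator concerns the RKHS norm, whereas the likelihood depends only on the linear space of functions. For an elliptic kernel, those functions can oscillate on a fine scale only near the boundary. The cost of overfitting is then comparable to the volume of a layer of width $n^{-1/d}$.

The results have limitations. Elliptic kernels are not characteristic, so the model expresses a structural assumption and cannot approximate every density. The minimax statement concerns log densities bounded in the supremum norm, and on a ball of the RKHS a regularized estimator may converge faster. For a bounded kernel, the MLE is shown to lie in $\overline{\mathscr S}$, and it is not claimed to lie in the component $\mathscr S$.

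Two problems are left open. One is to classify the shift-invariant kernels which are not radial at a single fixed bandwidth. The other is to sharpen Theorem 3 to an analogue of Wilks' theorem. Scaling suggests that, for a harmonic kernel on a convex domain, $n^{-(d-1)/d}\Lambda_n$ converges to a dimensional constant times $\int_{\partial\Omega}p_*^{(d-1)/d}$, where $p_*$ is the true Lebesgue density, assumed continuous up to the boundary. Only the order of magnitude has been proved here.
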